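# Universal Oblivious Load-Balancing for Location-Independent Traffic in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—An oblivious routing policy is usually tuned to a class of traffic, such as all traffic with at most $k$ active pairs. This paper determines how much is lost when the class is itself unknown. We consider splittable routing among $n$ terminals in an arbitrary network whose links have equal capacity in both directions. The classes are location-independent, that is, closed under relabeling the terminals. The benchmark for each class is the smallest worst-case link load of an oblivious policy designed for it. We show that one policy is within an absolute constant of this benchmark for $k$-sparse hose traffic, for all $k$ simultaneously. A second policy is within $O(\sqrt{\log n})$ for all location-independent classes simultaneously, and this is tight even on series-parallel networks. Both policies can be computed in polynomial time. On the $N\times N$ torus with $1\ll k\ll N^2$, the best load guarantee proportional to $\sqrt k$ that one policy can give for all $k$ is asymptotically $\sqrt{k/(2\pi)}$. This is $2/\sqrt\pi$ times the optimum for known $k$.

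**Index Terms**—oblivious routing, load-balancing, sparse traffic, hose model, torus networks

## I. Introduction

An operator who installs routes in advance needs some description of the traffic they will carry. In a satellite constellation, this description cannot say where the traffic is, since the hotspots move relative to the satellites. It can only describe the shape of the traffic: how many terminals are active, at what rates, and in what pattern. The shape is also hard to predict, and it changes over the day.

Under the hose model [1], every terminal may be fully active. Two-phase routing in the style of Valiant [2] is then near-optimal, provided that its paths and intermediate nodes are suitably chosen [3]. Ramakanth and Modiano [4] showed that sparsity changes the picture. With at most $k\le N^2/2$ active pairs on an $N\times N$ torus, the optimal oblivious load is about $\sqrt{2k}/4$. Valiant's shortest-path scheme misses this value, and their Local Load-Balancing (LLB) scheme attains it. LLB relies on the geometry of the torus and spreads traffic over a radius computed from $k$. On other networks one can solve a linear program for a given polyhedral class [5], but the answer again depends on the class.

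We ask whether one policy can do nearly as well, on every location-independent class, as the policy designed for that class. When every node is a terminal, Räcke's theorem [6] gives a factor $O(\log n)$, since his policy is that close even to adaptive routing. A single electrical routing has recently been shown to give the same factor [7]. Against adaptive routing, the logarithm is necessary already on grids [8]. To our knowledge, no better general bound was known for the oblivious benchmark.

Our contributions follow. All upper bounds concern splittable routing with equal capacities in the two directions of each link.

1. An unknown sparsity costs only a constant. Every network has one policy that is within an absolute constant of optimal for $k$-sparse hose traffic, for all $k$ (Theorem 2). On networks with boundedly many edge orbits, including all two-dimensional tori, the same holds for every location-independent class.
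2. An unknown pattern costs $\Theta(\sqrt{\log n})$ in the worst case. Every network has one policy that is within $O(\sqrt{\log n})$ of optimal for all location-independent classes (Theorem 3). On some series-parallel networks, no policy does better (Theorem 1).
3. Given only an upper bound $k$ on the number of sources and sinks, with arbitrary rates, the factor improves to $O(\sqrt{\log 2k})$, whatever the size of the network (Theorem 3).
4. On the square torus with $1\ll k\ll N^2$, the asymptotic price of not knowing $k$ is exactly $2/\sqrt\pi\approx1.13$ (Theorem 4).

The closest earlier results concern single-sink network design with an unknown concave cost. Goel and Estrin [9] gave a logarithmic simultaneous approximation, and Goel and Post [10] a constant one. Hose traffic is known to be related to such costs [11]. These works minimize a sum of costs for one fixed set of edge lengths. A single maximum-load problem reduces to such sums by duality [12], but each traffic class then produces its own lengths. Theorem 1 shows that this difference matters, since the analogue of the constant in [10] is false for maximum load.

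We borrow several techniques. Aggregation at random leaders and the selection of geometrically separated scales come from [9], [10], [13], and the sampling estimate in Lemma 3 comes from [14]. The greedy step in Theorem 3 adapts the analysis of affine policies by Bertsimas and Goyal [15]. The network in Theorem 1 is a variant of the diamond graph [16].

Section II sets up the problem, and Section III reduces it to two-phase policies. Sections IV and V give the lower and upper bounds. Section VI treats the torus, and Section VII concludes. Proofs not given in the text are in the appendices.

## II. Model and Problem Formulation

### A. Network Model and Notation

A network is a finite connected undirected graph $G=(V,E)$. Each edge $e$ represents two opposite links, each of capacity $c_e>0$. For a link $a$, we write $c_a$ for the capacity of its edge. There is a set $T$ of $n$ terminals, each attached to a node. Several terminals may share a node, but not all of them. We write $C$ for an absolute constant.

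### B. Routing Policy and Maximum Load

A policy $f$ specifies a nonnegative unit flow $f^{st}$ from $s$ to $t$ for every ordered pair of distinct terminals. A traffic matrix $d$ specifies rates $d_{st}\ge0$, with $d_{ss}=0$. A class $\mathcal D$ is a bounded set of traffic matrices with a nonzero member. Define

$$\theta(f,\mathcal D)=\sup_{d\in\mathcal D}\max_a\frac1{c_a}\sum_{s,t}d_{st}f^{st}(a),\qquad \theta^*(\mathcal D)=\min_f\theta(f,\mathcal D).$$

### C. Location-Independent Classes of Traffic

A *placement* of $d$ is a matrix obtained from it by permuting the terminals. Let $[d]$ be the set of all placements of $d$. A class is *location-independent* if it contains every placement of each of its members.

The main example is the $k$-limited class $\mathcal D_k$ of [4], for an integer $1\le k\le n$. Its matrices have row and column sums at most $1$ and total at most $k$. Its worst-case loads equal those of hose traffic with at most $k$ sources and $k$ sinks [4, Lemma 1].

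We call $d$ *$\rho$-balanced* if its nonzero row sums are within a factor $\rho$ of one another, and likewise its nonzero column sums. Partial permutations, uniform all-to-all traffic within a group, and uniform many-to-one traffic are all $1$-balanced.

### D. Problem Formulation

We seek a single policy $f$ for which

$$\operatorname{Ratio}(f,\mathcal D)=\theta(f,\mathcal D)/\theta^*(\mathcal D)$$

is small on many location-independent classes at once. For such a class, $\theta(f,\mathcal D)=\sup_{d\in\mathcal D}\theta(f,[d])$, and $\theta^*([d])\le\theta^*(\mathcal D)$ for each $d\in\mathcal D$. It therefore suffices to bound the ratio on classes $[d]$.

## III. Preliminary Analysis

### A. Two-Phase Policies

A signed flow takes opposite values on the two links of an edge. A *spreading* is a family $g=(g_s)_{s\in T}$ of signed flows such that $g_s-g_t$ is a unit flow from $s$ to $t$ for all $s,t$. For example, each $g_s$ may carry one unit from $s$ to a common distribution of intermediate nodes. Convex combinations of spreadings are spreadings. The associated *two-phase policy* is

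$$f_g^{st}(a)=\max\{g_s(a)-g_t(a),0\}.$$

For integers $k\ge1$, put

$$\tau_k(g,e)=\frac1{c_e}\max_{A\subseteq T,\ |A|\le k}\sum_{s\in A}|g_s(e)|,\qquad \sigma(k)=\min_g\max_e\tau_k(g,e)>0.$$

The function $\tau_k$ is convex in $g$. Both $\tau_k$ and $\sigma(k)$ are nondecreasing in $k$, and both $\tau_k/k$ and $\sigma(k)/k$ are nonincreasing. Also,

$$0\le p_s\le1,\quad \sum_sp_s\le k\quad\Longrightarrow\quad\sum_sp_s|g_s(e)|\le c_e\tau_k(g,e).\tag{1}$$

If $d$ has row sums $w^+(s)$ and column sums $w^-(s)$, the traffic that $f_g$ puts on either link of $e$ is at most

$$\sum_s\big(w^+(s)+w^-(s)\big)|g_s(e)|.\tag{2}$$

**Lemma 1.** *For $k\le n$ and every spreading $g$, we have $\theta(f_g,\mathcal D_k)\le2\max_e\tau_k(g,e)$. Moreover, $\sigma(k)\le2\theta^*(\mathcal D_k)$.*

*Proof.* The first claim follows from (1) and (2). For the second, let $f$ be optimal for $\mathcal D_k$, and let $g_s$ be the net flow of $\frac1n\sum_{t\ne s}f^{st}$. This is a spreading. If $|A|\le k$, the matrix in which each $s\in A$ sends $1/n$ to every other terminal lies in $\mathcal D_k$. Adding its loads on the two links of $e$ gives $\tau_k(g,e)\le2\theta^*(\mathcal D_k)$. ∎

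### B. Reduction to Rate Profiles

Fix $k\le n$ and let $H=\lfloor\log_2k\rfloor$. A *profile* is a nonnegative vector $b=(b_0,\dots,b_H)$. Informally, it superposes $2^h$ active terminals of rate $b_h$, for each $h$. Define

$$\Lambda(g,b)=\max_e\sum_hb_h\tau_{2^h}(g,e),\qquad \|b\|=\min_{g^0,\dots,g^H}\max_e\sum_hb_h\tau_{2^h}(g^h,e).$$

The second quantity allows a separate spreading at each scale. It is positively homogeneous. It is also subadditive: given solutions for $b$ and $b'$, mix their spreadings at scale $h$ in the proportion $b_h:b_h'$.

**Lemma 2.** *For every nonzero $d$ with at most $k$ sources and $k$ sinks, there is a profile $b$ such that:*

*(a) $\theta(f_g,[d])\le2\Lambda(g,b)$ for every spreading $g$;*

*(b) $\|b\|\le16\,\theta^*([d])$;*

*(c) if $d$ is $\rho$-balanced, then $\sum_hb_h\sigma(2^h)\le16(1+\ln\rho)\,\theta^*([d])$.*

The proof, in Appendix A, places half of the terminals adversarially and the other half at random.

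## IV. Worst-Case Ratio Lower Bound

**Theorem 1.** *For every power of two $L\ge2$, there is a series-parallel network with $2^{4L^2}\le n\le2^{4L^2+1}$ terminals and the following property. For every policy $f$, there is a traffic matrix $d$, with each terminal in at most one active pair, such that*

$$\operatorname{Ratio}(f,[d])\ge L/48=\Omega(\sqrt{\log n}).$$

The network contains hotspots of $L^2$ different sizes, and each edge lies near $L$ of them. A pattern activates $L$ of the sizes. A policy that knows the pattern can steer traffic away from the hotspots whose sizes are active, and it achieves constant load. A policy that does not know the pattern must, on some edge, carry a substantial share of the traffic of all $L$ nearby hotspots. The adversary then activates exactly those sizes. Appendix B gives the proof.

**Remark.** If the two directions of a link may have different capacities, even an unknown sparsity costs a polynomial factor. Join each terminal to a node $z$ by unit links in both directions. Add a link $x\to y$ of capacity $\sqrt n$, and links $s\to x$ and $y\to s$ of capacity $n$ for every terminal $s$. Then $\theta^*(\mathcal D_1)\le1/\sqrt n$ and $\theta^*(\mathcal D_n)\le1$. If some pair sends at least half of its flow from its source to $z$, the ratio on $\mathcal D_1$ is at least $\sqrt n/2$. Otherwise every pair sends at least half of its flow over $x\to y$, and the ratio on $\mathcal D_n$ is at least $\sqrt n/2$.

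## V. Universal Oblivious Routing

### A. Hierarchical Local Load-Balancing

LLB spreads traffic at one scale. We instead merge terminals into larger and larger random groups, each with a leader. Traffic follows the leaders from its source to a final common leader, and then follows the reverse route of its destination. Averaging over the random choices spreads the traffic at every scale.

A *stage* $(i,m,j)$ consists of integer levels with $i\le m\le j$ and $i<j$. It merges groups of size $2^i$ into groups of size $2^j$ in three phases.

- *First phase:* Each leader sends its group's traffic to a common walk, called the backbone.
- *Second phase:* The leaders are ordered along the backbone and split into consecutive runs of $2^{j-i}$. Traffic moves along the part of the backbone spanned by its run.
- *Third phase:* A uniformly random leader from each run collects that run's traffic.

The backbone is derived from a given spreading, whose quality matters only at scale $2^m$. Different stages may use unrelated spreadings. Let $J=\lceil\log_2n\rceil$.

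**Lemma 3.** *Let $0=i_0<\dots<i_R=J$ and $i_{r-1}\le m_r\le i_r$, and let $g^1,\dots,g^R$ be spreadings. There is a spreading $g$ such that, for all $k\ge1$ and all edges $e$,*

$$\tau_k(g,e)\le64\sum_{r=1}^R\left(\frac{\min(k,2^{i_{r-1}})}{2^{i_{r-1}}}+\frac{\min(k,2^{i_r})}{2^{m_r}}\right)\tau_{2^{m_r}}(g^r,e).$$

The proof is in Appendix C. It remains to choose the stages.

### B. Unknown Sparsity

**Theorem 2.** *Every network has a two-phase policy $f$, computable in polynomial time, with all of the following properties.*

*(a) $\operatorname{Ratio}(f,\mathcal D_k)\le C$ for every $k\le n$.*

*(b) $\operatorname{Ratio}(f,\mathcal D)\le C(1+\ln\rho)$ for every $\rho\ge1$ and every location-independent class of $\rho$-balanced matrices.*

*(c) Suppose that the automorphisms of $G$ preserving capacities and the number of terminals at each node have $\Delta$ orbits on edges. Then $\operatorname{Ratio}(f,\mathcal D)\le C\Delta$ for every location-independent class.*

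For an $N\times M$ torus with one terminal per node and one capacity for each dimension, $\Delta\le2$. For an $N$-ary $m$-cube with equal capacities, $\Delta=1$.

The proof, in Appendix D, uses one stage for each range of scales on which $\sigma$ is first roughly constant and then roughly linear. For any given $k$, the loads of the stages decay geometrically on both sides of scale $k$.

### C. Unknown Pattern

**Theorem 3.** *For every network and every $k\le n$, there is a two-phase policy $f$, computable in polynomial time, such that*

$$\operatorname{Ratio}(f,\mathcal D)\le C\sqrt{\log_2 2k}$$

*for every location-independent class whose matrices have at most $k$ sources and $k$ sinks. In particular, $k=n$ gives one policy with ratio $O(\sqrt{\log n})$ on all location-independent classes.*

A general pattern can stress many scales together, so optimizing each scale separately is not enough. We collect $O(\sqrt{H+1})$ profiles that together cover the scales most often stressed. These scales are routed jointly. Any one profile puts total weight $O(\sqrt{H+1})$ on the remaining scales, which are routed separately. The proof is in Appendix E.

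Theorems 1 and 3 together show that the worst-case price of an unknown location-independent class is $\Theta(\sqrt{\log n})$.

## VI. The Sharp Constant for the $N\times N$ Torus

**Theorem 4.** *Consider the $N\times N$ torus, $N\ge3$, with unit capacities and one terminal per node.*

*(a) There is a policy $f$ such that, for all $k\le N^2$,*

$$\theta(f,\mathcal D_k)\le\sqrt{k/(2\pi)}+O(\log 2k+k/N).$$

*(b) For every policy $f$ and all integers $1\le k_0<k_1\le N^2$, some $k\in[k_0,k_1]$ satisfies*

$$\theta(f,\mathcal D_k)\ge\Big(1-\frac{C}{\log(k_1/k_0)}\Big)\sqrt{k/(2\pi)}.$$

The optimum for known $k$ is asymptotically $\sqrt{2k}/4$ [4, Theorems 1 and 2]. Hence, for $1\ll k\ll N^2$, the price of not knowing $k$ is $2/\sqrt\pi$. In particular, no policy is asymptotically optimal at every sparsity. The policy in (a) spreads traffic equally over all angles around the source and the destination. Appendix F gives the proof.

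## VII. Conclusion

We compared one fixed policy with the best oblivious policy for each location-independent class, in undirected networks with splittable flows. Not knowing the sparsity costs a constant factor. Not knowing the pattern costs $\Theta(\sqrt{\log n})$ in the worst case, and a constant on tori.

The constants in Theorems 2 and 3 are large and have not been optimized, and we give no guarantee on path lengths. The two theorems also use different policies. Whether one policy can satisfy both is open.

## References

[1] N. G. Duffield et al., "A flexible model for resource management in virtual private networks," *ACM SIGCOMM*, 1999.

[2] L. G. Valiant, "A scheme for fast parallel communication," *SIAM J. Comput.*, 1982.

[3] M. Kodialam, T. V. Lakshman, and S. Sengupta, "Maximum throughput routing of traffic in the hose model," *IEEE INFOCOM*, 2006.

[4] R. V. Ramakanth and E. Modiano, "Optimal oblivious load-balancing for sparse traffic in large-scale satellite networks," arXiv:2601.02537, 2026.

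[5] D. Applegate and E. Cohen, "Making routing robust to changing traffic demands: Algorithms and evaluation," *IEEE/ACM Trans. Netw.*, 2006.

[6] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," *STOC*, 2008.

[7] G. Goranci, M. Henzinger, H. Räcke, and A. R. Sricharan, "Single electrical routing is an optimal oblivious routing," arXiv:2612.36280, 2026.

[8] Y. Bartal and S. Leonardi, "On-line routing in all-optical networks," *Theoret. Comput. Sci.*, 1999.

[9] A. Goel and D. Estrin, "Simultaneous optimization for concave costs: Single sink aggregation or single source buy-at-bulk," *SODA*, 2003.

[10] A. Goel and I. Post, "One tree suffices: A simultaneous $O(1)$-approximation for single-sink buy-at-bulk," *Theory of Computing*, 2012.

[11] F. Grandoni, T. Rothvoß, and L. Sanità, "From uncertainty to nonlinearity: Solving virtual private network via single-sink buy-at-bulk," *Math. Oper. Res.*, 2011.

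[12] Y. Al-Najjar, W. Ben-Ameur, and J. Leguay, "On the approximability of robust network design," arXiv:2009.12291, 2020.

[13] S. Guha, A. Meyerson, and K. Munagala, "A constant factor approximation for the single sink edge installation problems," *STOC*, 2001.

[14] A. Gupta, A. Kumar, M. Pál, and T. Roughgarden, "Approximation via cost sharing: Simpler and better approximation algorithms for network design," *J. ACM*, 2007.

[15] D. Bertsimas and V. Goyal, "On the power and limitations of affine policies in two-stage adaptive optimization," *Math. Program.*, 2012.

[16] M. Imase and B. M. Waxman, "Dynamic Steiner tree problem," *SIAM J. Discrete Math.*, 1991.

[17] M. X. Goemans and D. J. Bertsimas, "Survivable networks, linear programming relaxations and the parsimonious property," *Math. Program.*, 1993.

## Appendix A: Proof of Lemma 2

Let $w_1\ge w_2\ge\cdots$ be the row sums of $d$, extended by zeros, and put $b_h^+=w_{2^h}-w_{2^{h+1}}$. Define $b^-$ in the same way from the column sums, and let $b=b^++b^-$.

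For a spreading $g$ and an edge $e$, the maximum of $c_e^{-1}\sum_sw^+(s)|g_s(e)|$ over all placements is attained by matching the two sorted orders. It equals

$$F(g,e)=\sum_{l\ge1}(w_l-w_{l+1})\tau_l(g,e).$$

Since $\tau_{2^h}\le\tau_l\le2\tau_{2^h}$ for $2^h\le l<2^{h+1}$,

$$\sum_hb_h^+\tau_{2^h}(g,e)\le F(g,e)\le2\sum_hb_h^+\tau_{2^h}(g,e).\tag{3}$$

The same holds for columns, so (2) gives (a).

Let $f$ be optimal for $[d]$, with value $\theta^*$. Let $u^{st}(e)$ be the sum of $f^{st}$ over the two links of $e$. Choose a uniformly random set of $q=\lceil n/2\rceil$ terminals, permute it uniformly, and fix the other terminals. Call the resulting permutation $\pi$. For $s'\ne s$ and $t\ne s$,

$$\Pr[\pi(s)=s,\ \pi(s')=t]\ge\frac1{4n}.$$

Indeed, require $s$ to be outside the chosen set and $s',t$ to be inside it. This gives the lower bound $\frac{n-q}{n(n-1)}$ if $t=s'$, and $\frac{(n-q)(q-1)}{n(n-1)(n-2)}$ otherwise. Both are at least $1/(4n)$.

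Take any $d'\in[d]$, with row sums $w^+(s)$. For every outcome of $\pi$ we have $\sum_{s,s'}d'_{ss'}u^{\pi(s)\pi(s')}(e)\le2\theta^*c_e$. Taking expectations,

$$\sum_sw^+(s)\cdot\frac1n\sum_{t\ne s}u^{st}(e)\le8\theta^*c_e.$$

Let $g_s^+$ be the net flow of $\frac1n\sum_{t\ne s}f^{st}$. As $d'$ was arbitrary, $F(g^+,e)\le8\theta^*$ for every $e$. By (3), $\|b^+\|\le8\theta^*$. Reversing all flows gives $\|b^-\|\le8\theta^*$, and (b) follows by subadditivity.

Finally, $w_l\tau_l(g^+,e)\le F(g^+,e)$ gives $w_l\sigma(l)\le8\theta^*$. Therefore

$$\sum_hb_h^+\sigma(2^h)\le8\theta^*\sum_{h:\,w_{2^h}>0}\Big(1-\frac{w_{2^{h+1}}}{w_{2^h}}\Big)\le8\theta^*(1+\ln\rho).$$

Here the last term of the sum is $1$, and the others are bounded using $1-1/x\le\ln x$. Adding the bound for columns proves (c). ∎

## Appendix B: Proof of Theorem 1

*The network.* For $p,\alpha\in\{1,\dots,L\}$, put $j(p,\alpha)=2L(L-p)+\alpha$. These $L^2$ integers are distinct. Start with one edge $(o,o')$ of capacity $\Gamma=2^{2L^2}$.

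In round $p=1,\dots,L$, replace every edge $(x,y)$, of capacity $\gamma$ say, by parallel paths of two edges. For each label $\alpha$, with $j=j(p,\alpha)$, use $\gamma/(L2^j)$ paths. Each has a new middle node $v$ and edges $(x,v)$ and $(v,y)$ of capacity $2^j$. The number of paths is a positive integer, because $\gamma/2^j$ is a power of two that is at least $2^L$.

We say that $v$ has *level* $j$ and *parent* $x$. Its *branch* $B_v$ is the set of final edges that arise from $(x,v)$ and $(v,y)$. Attach $4^j$ terminals to each node of level $j$, and $\Gamma^2$ terminals to $o$.

Each round doubles the total capacity. Consider an edge of capacity $\gamma$ that is replaced in round $p$. The nodes arising from it in round $p+i$ satisfy $\sum_v2^{\operatorname{level}(v)}=2^i\gamma$. Hence all nodes arising from it hold at most

$$\sum_{i=0}^{L-p}2^i\gamma\,2^{j(p+i,L)}\le2\gamma\,2^{j(p,L)}\tag{4}$$

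terminals. In particular, $\Gamma^2\le n\le2\Gamma^2$. All descendants of a level-$j$ node $v$ arise from its edge $(v,y)$. By (4) they hold at most $4^j$ terminals, so $v$ and its descendants hold at most $2\cdot4^j$.

*The patterns.* For $A=(\alpha_1,\dots,\alpha_L)$, put $j_p=j(p,\alpha_p)$. Let $d^A$ contain $4^{j_p}$ pairs of rate $2^{-j_p}$ for each $p$, with all endpoints distinct. There are at most $\Gamma^2/2$ pairs, so this is possible.

*Each pattern has $\theta^*([d^A])\le12$.* Route every pair through $o$. A terminal reaches $o$ by following parents, and it receives along the reverse route. In any placement, the total rate sent or received by $2\cdot4^j$ terminals is at most

$$\sum_p2^{-j_p}\min(2\cdot4^j,\,2\cdot4^{j_p})=2^j\epsilon_j,\qquad\text{where }\ \epsilon_j=2\sum_p2^{-|j-j_p|}.$$

So the traffic between a level-$j$ node and its parent is at most $2^j\epsilon_j$. Note that $\epsilon_j\le6$ and $\sum_j\epsilon_j\le6L$. Put

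$$\phi_0=6,\qquad\phi_p=\phi_{p-1}+\frac1L\sum_\alpha\epsilon_{j(p,\alpha)}.$$

When an edge is replaced in round $p$, send the fraction

$$\frac{\phi_p-\epsilon_{j(p,\alpha)}}{L\phi_{p-1}}$$

of its traffic over the paths with label $\alpha$, divided equally among them. These fractions are nonnegative, sum to $1$, and do not depend on the placement. Then add the traffic between each new node $v$ and its parent to the edge $(x,v)$.

Suppose that before round $p$ each edge carries at most $\phi_{p-1}$ times its capacity, counting both directions. A new path with label $\alpha$ inherits at most $\phi_p-\epsilon_{j(p,\alpha)}$ times its capacity, and its middle node adds at most $\epsilon_{j(p,\alpha)}$. By induction, the final load is at most $\phi_L\le12$.

*Every policy has load at least $L/4$ on some pattern.* Fix $f$. Let $u_v(e)$ be the flow $f^{st}$ on both links of $e$, averaged over terminals $s$ at $v$ and $t$ at $o$.

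Suppose that $v$ has level $j$ and was created in round $p$. Every path from $v$ to $o$ uses at least $2^{L-p}$ edges of $B_v$, while $B_v$ has total capacity $2^{L-p+1}2^j$. Thus

$$\sum_{e\in B_v}2^ju_v(e)\ge\frac12\sum_{e\in B_v}c_e.$$

The branches of each round partition $E$. Summing over all $v$, we find an edge $e$ with

$$\sum_{p=1}^L2^{j_p}u_{v_p}(e)\ge\frac L2c_e,\tag{5}$$

where $v_p$ is the round-$p$ node whose branch contains $e$, and $j_p$ is its level.

Let $A$ list the labels of $v_1,\dots,v_L$. Place the $p$th group of sources of $d^A$ on the terminals at $v_p$. Place the sinks on uniformly random distinct terminals at $o$. The expected traffic on $e$ is the left side of (5). Some placement therefore gives one link of $e$ a load of at least $L/4$, and the ratio is at least $L/48$. ∎

## Appendix C: Proof of Lemma 3

We use the integrality gap of the cut relaxation for Steiner trees [17], in the following form. Suppose that $y\in\mathbb R_{\ge0}^E$ gives weight at least $1$ to every cut separating two nodes of a set $S$. Then, for all edge lengths $\ell\ge0$, some tree containing $S$ has length at most $2\sum_e\ell_ey_e$.

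Give every terminal its own token, and give some terminals one extra token, so that there are $2^J$ tokens. A token is located at its terminal, and $g'_x$ denotes the flow of that terminal in a spreading $g'$.

A *backbone* for a token set $X$ is a walk $Q$ together with a path $P_x$ from each $x\in X$ to a node of $Q$. We write $Q(e)$ and $P_x(e)$ for the numbers of traversals of $e$.

**Claim.** *Let $g'$ be a spreading and $1\le q\le|X|$. Form $S\subseteq X$ by including each token independently with probability $1/q$, and adding one independent uniformly random token $x_0$. Put $z(e)=\max_{x\in S}|g'_x(e)|$. There is a random backbone such that, for every $e$,*

$$\mathbb E\Big[Q(e)+\frac1q\sum_{x\in X}P_x(e)\Big]\le16\,\mathbb E z(e).$$

*Proof.* Fix lengths $\ell\ge0$. For $x,x'\in S$, the unit flow $g'_x-g'_{x'}$ is bounded by $2z$. Hence $2z$ gives weight at least $1$ to every cut separating $S$. Walking around a Steiner tree gives a closed walk $Q$ through $S$ with $\ell(Q)\le8\sum_e\ell_ez(e)$.

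Let $P_x$ be a shortest path from $x$ to $S$. For $x\ne x_0$, put $D_x=\operatorname{dist}_\ell(x,S\setminus\{x\})$. Charging each token of $S$ to the part of $Q$ that leads to the next token gives $\sum_{x\in S\setminus\{x_0\}}D_x\le\ell(Q)$. Given $x_0$, the event $x\in S$ is independent of $D_x$. Therefore

$$\mathbb E\sum_x\ell(P_x)=(q-1)\,\mathbb E\sum_{x\in S\setminus\{x_0\}}D_x\le(q-1)\,\mathbb E\,\ell(Q).$$

Thus, for every $\ell\ge0$, some backbone satisfies

$$\ell(Q)+\frac1q\sum_x\ell(P_x)\le16\sum_e\ell_e\,\mathbb Ez(e).$$

It can be taken from the finite set of backbones in which $Q$ uses each edge at most twice and each $P_x$ is simple. By the separating hyperplane theorem, a convex combination of these satisfies the claimed bound on every edge. ∎

Start with singleton groups. We maintain that, at level $i$, every group has $2^i$ tokens and every token is a leader with probability $2^{-i}$.

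Consider the stage $(i,m,j)=(i_{r-1},m_r,i_r)$. Given the current set $X$ of leaders, draw a backbone from the Claim with $q=2^{m-i}$ and $g'=g^r$. Averaging over $X$, a token lies in $S$ with probability at most $2^{-i}\cdot2/q=2^{1-m}$. So each terminal attains the maximum defining $z(e)$ with probability at most $4\cdot2^{-m}$, with ties broken arbitrarily. By (1), $\mathbb Ez(e)\le4\cdot2^{-m}c_e\tau_{2^m}(g^r,e)$. Hence

$$\mathbb E\Big[Q(e)+\frac1q\sum_xP_x(e)\Big]\le64\cdot2^{-m}c_e\,\tau_{2^m}(g^r,e).\tag{6}$$

Order the leaders by the first visit of $Q$ to the end of $P_x$, and split them into consecutive runs of $2^{j-i}$. The parts of $Q$ spanned by different runs share no step. Merge the groups in each run, and choose its new leader $x'$ uniformly from the run. This preserves the invariant. A token with old leader $x$ travels along $P_x$, then along its run's part of $Q$, and then backward along $P_{x'}$.

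Fix a set of at most $k$ tokens. Their expected total number of traversals of $e$ in this stage is at most

$$\min(k,2^i)\,\mathbb E\sum_xP_x(e)+\min(k,2^j)\,\mathbb E\Big[Q(e)+2^{i-j}\sum_xP_x(e)\Big].$$

Since $2^{i-j}\le1/q$, this is at most $q\min(k,2^i)+\min(k,2^j)$ times the right side of (6).

After the last stage, all tokens are at the same leader. Let $g_s$ be the expected net flow of the walk of the token belonging to $s$. Then $g$ is a spreading, and $|g_s(e)|$ is at most the expected number of times that this token traverses $e$. Summing over the stages proves the lemma. ∎

## Appendix D: Proof of Theorem 2

*Blocks.* Let $\Psi$ be a positive function on an interval of at least two levels, with $\Psi(m)\le\Psi(m+1)\le2\Psi(m)$. Round each value up to an integer power of two, obtaining $\hat\Psi$. At each step, $\hat\Psi$ either doubles or stays constant.

Cut the interval wherever a constant step is followed by a doubling step. This gives *blocks* $[i_{r-1},i_r]$, each with an *anchor* $m_r$, such that

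$$\hat\Psi(l)=\hat\Psi(m_r)\min(1,2^{l-m_r})\qquad(i_{r-1}\le l\le i_r).\tag{7}$$

Every block except possibly the first has a doubling step. Every block except possibly the last has a constant step. Consequently,

$$\hat\Psi(m_{r+1})\ge2\hat\Psi(m_r),\qquad \frac{\hat\Psi(m_{r+1})}{2^{m_{r+1}}}\le\frac12\cdot\frac{\hat\Psi(m_r)}{2^{m_r}}.\tag{8}$$

*The spreading.* Put $\Phi(m)=2^m/\sigma(2^m)$. By the monotonicity properties of $\sigma$, we have $\Phi(m)\le\Phi(m+1)\le2\Phi(m)$. Apply Lemma 3 to the blocks of $\Phi$ on $\{0,\dots,J\}$, with $g^r$ attaining $\sigma(2^{m_r})$.

Fix $k$ and put $\psi(l)=\min(k,2^l)/\hat\Phi(l)$. The same monotonicity properties give $\psi(l)\le\sigma(k)$. By (7) and $\sigma(2^m)\le2\cdot2^m/\hat\Phi(m)$, the $r$th term in Lemma 3 is at most $2(\psi(i_{r-1})+\psi(i_r))$.

Consider the endpoints $i_0,\dots,i_{R-1}$. Along those with $2^{i_r}\le k$, the value of $\psi$ at least doubles each time. Along those with $2^{i_r}>k$, it at least halves each time. Including $i_R$, we get $\sum_r\psi(i_r)\le5\sigma(k)$. Hence

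$$\tau_k(g,e)\le1280\,\sigma(k)\qquad\text{for all }k\le n\text{ and all }e.\tag{9}$$

The sum of the $k$ largest of the numbers $|g_s(e)|$ equals $\min_{\lambda\ge0}\big(k\lambda+\sum_s\max\{|g_s(e)|-\lambda,0\}\big)$. So linear programs of polynomial size compute each $\sigma(k)$, and then a spreading satisfying (9).

*The three bounds.* Part (a) follows from (9) and Lemma 1. For the other parts, use Lemma 2 with $k=n$. By (9),

$$\theta(f_g,[d])\le2560\sum_hb_h\sigma(2^h),$$

and Lemma 2(c) gives (b).

For (c), number the terminals at each node, so that the automorphisms also act on terminals. Averaging any spreading $g'$ over the automorphisms, and using convexity, gives

$$\sigma(2^h)\le\sum_O\frac1{|O|}\sum_{e\in O}\tau_{2^h}(g',e),$$

where $O$ ranges over the edge orbits. Apply this to the spreadings attaining $\|b\|$. It gives $\sum_hb_h\sigma(2^h)\le\Delta\|b\|$, and Lemma 2(b) completes the proof. ∎

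## Appendix E: Proof of Theorem 3

Let $K=\sqrt{H+1}$ and $U=\{b\ge0:\|b\|\le1\}$. By Lemma 2, it suffices to find a spreading $g$ with $\Lambda(g,b)\le CK$ for all $b\in U$. Keep $\Phi(m)=2^m/\sigma(2^m)$, and put

$$W_b(m)=\sum_hb_h\min(2^h,2^m).$$

*Step 1: Mixing spreadings.* Take spreadings $g^h$, a level $m$, and an index set $I$ with $Z=\sum_{h\in I}b_h\min(2^h,2^m)>0$. Define the spreading

$$\bar g=\frac1Z\sum_{h\in I}b_h\min(2^h,2^m)\,g^h.$$

Convexity and the inequality $\min(2^h,2^m)\tau_{2^m}\le2^m\tau_{2^h}$ give

$$Z\,2^{-m}\tau_{2^m}(\bar g,e)\le\sum_{h\in I}b_h\tau_{2^h}(g^h,e).\tag{10}$$

Using all indices and the spreadings attaining $\|b\|$, we obtain

$$W_b(m)\le\Phi(m)\qquad(b\in U).\tag{11}$$

*Step 2: A covering profile.* Start with $\beta=0$. Call a level $m\le H$ *open* if $W_\beta(m)<\Phi(m)$. As long as some $b\in U$ satisfies

$$\sum_{m\text{ open}}W_b(m)/\Phi(m)>K,$$

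add $b$ to $\beta$. By (11), each level contributes at most $2$ to these sums over the whole process. There are therefore at most $2(H+1)/K=2K$ additions. At the end,

$$\|\beta\|\le2K,\qquad\sum_{m\text{ open}}\frac{W_b(m)}{\Phi(m)}\le K\quad\text{for all }b\in U.\tag{12}$$

*Step 3: Spreadings for the anchors.* If $\beta=0$, skip this step and call every level uncovered. This includes the case $H=0$.

Otherwise, form the blocks of $\Psi=W_\beta$ on $\{0,\dots,H\}$ as in Appendix D. Call $m$ *covered* if $\hat\Psi(m)\ge\Phi(m)$. Every uncovered level is open.

Let $I_r=\{h:m_{r-3}<h<m_{r+3}\}$, dropping any condition that refers to a nonexistent anchor. By (8), the indices outside $I_r$ contribute little to $W_\beta(m_r)$:

- those with $h\le m_{r-3}$ contribute at most $\Psi(m_{r-3})\le\hat\Psi(m_r)/8$;
- those with $h\ge m_{r+3}$ contribute at most $2^{m_r-m_{r+3}}\Psi(m_{r+3})\le\hat\Psi(m_r)/8$.

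Since $W_\beta(m_r)>\hat\Psi(m_r)/2$, the indices in $I_r$ contribute at least $\hat\Psi(m_r)/4$.

Let $\bar g^r$ be the mixture from Step 1 for the profile $\beta$, level $m_r$, and set $I_r$, using the spreadings attaining $\|\beta\|$. Each index lies in at most six of the sets $I_r$. Thus (10) gives, for every edge $e$,

$$\sum_r\hat\Psi(m_r)\,2^{-m_r}\tau_{2^{m_r}}(\bar g^r,e)\le24\|\beta\|\le48K.\tag{13}$$

*Step 4: The stages.* Within a block, $\hat\Psi/\Phi$ is nondecreasing up to the anchor and nonincreasing after it. So the covered levels of a block, if there are any, form an interval containing its anchor. We partition the steps from level $0$ to level $J$ into three types of stages.

1. For each such covered interval $[i,j]$ with $i<j$, in block $r$, use the stage $(i,m_r,j)$ with spreading $\bar g^r$.
2. Every remaining step from $l$ to $l+1\le H$ has an uncovered endpoint $m$. Use the stage $(l,m,l+1)$ with a spreading attaining $\sigma(2^m)$.
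3. If $H<J$, finish with the stage $(H,H,J)$ and a spreading attaining $\sigma(2^H)$.

Let $g$ be the spreading given by Lemma 3, and fix $b\in U$ and $e$. Apply the lemma at each scale $2^h$, multiply by $b_h$, and sum. Then $\sum_hb_h\tau_{2^h}(g,e)$ is at most $64$ times the sum, over stages $(i,m,j)$ with spreadings $g'$, of

$$\big(2^{m-i}W_b(i)+W_b(j)\big)\,2^{-m}\tau_{2^m}(g',e).\tag{14}$$

For a stage of type 1, we have $W_b\le\Phi\le\hat\Psi$ at both endpoints. By (7), the first factor in (14) is at most $2\hat\Psi(m_r)$. By (13), these stages contribute at most $96K$ in total.

A stage of type 2 contributes at most $3W_b(m)/\Phi(m)$. Each uncovered level is used at most twice, so by (12) these stages contribute at most $6K$ in total.

The stage of type 3 contributes at most $2$, by (11) and $W_b(J)=W_b(H)$.

Hence $\Lambda(g,b)\le64\cdot104K$ for all $b\in U$.

*Computation.* In the variables $b_h$ and $b_hg^h$, the set $U$ is the projection of a polyhedron of polynomial size. We minimize $\lambda$ over spreadings $g$ and numbers $y_{he}\ge\tau_{2^h}(g,e)$, subject to $\max_{b\in U}\sum_hb_hy_{he}\le\lambda$ for every $e$. Dualizing the inner maxima gives a linear program of polynomial size. The construction above shows that its value is at most $64\cdot104K$. ∎

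## Appendix F: Proof of Theorem 4

We use the fact that a disc of radius $r$ contains at most $\pi(r+1)^2$ lattice points.

*Proof of (a).* On $\mathbb Z^2$, give each link the flux of the field $x/(2\pi|x|^2)$ through the common side of the unit squares centered at its ends. This is a unit flow from the origin to infinity. On the link from $x$ to $x+(1,0)$ it equals

$$\frac{\xi(x)}{2\pi}+O\Big(\frac1{1+|x|^2}\Big),\qquad\text{where }\ \xi(x)=\frac{x_1}{|x|^2},\quad\xi(0)=0.$$

The set $\{|\xi|>\lambda\}$ consists of two discs of radius $1/(2\lambda)$. So the $i$th largest value of $|\xi|$ on the lattice is at most $\sqrt{\pi/(2i)}+O(1/i)$. The $k$ largest absolute flow values on horizontal edges therefore sum to at most $\sqrt{k/(2\pi)}+O(\log2k)$. The same holds for vertical edges.

Restrict this flow to an $N\times N$ box centered as nearly as possible at the origin, and identify the box with the torus. Each exiting link leaves a mass of $O(1/N)$ at its boundary node. Spread the mass from a horizontal exit evenly along its row, and then evenly along every column. Treat vertical exits symmetrically. This adds $O(1/N)$ to each edge and ends at the uniform distribution. Translating the result to each source gives a spreading $g$ with

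$$\tau_k(g,e)\le\sqrt{k/(2\pi)}+O(\log2k+k/N).\tag{15}$$

For a pair $s,t$, give each link $a$ the auxiliary capacity

$$\max\{g_s(a),\,-g_t(a),\,0\}+1/N.$$

Let $A$ be a node set with $s\in A$ and $t\notin A$, and put $\mu=\min(|A|,N^2-|A|)$. On the links leaving $A$, the flow $g_s$ sums to $1-|A|/N^2$, and $-g_t$ sums to $|A|/N^2$. The first terms of the auxiliary capacities thus sum to at least $1-\mu/N^2$.

At least $\mu/N$ links leave $A$. To see this, suppose first that $A$ and its complement each contain a full row. Then every column is cut. Otherwise one of the two sets contains no full row, and each of the at least $\mu/N$ rows that it meets is cut.

Every $s$–$t$ cut therefore has auxiliary capacity at least $1$. By the max-flow min-cut theorem, there is a unit flow $f^{st}$ within these capacities.

Fix $d\in\mathcal D_k$ and a link $a$ of edge $e$. When the maximum above is positive, charge $d_{st}$ to an endpoint attaining it. A node $v$ is charged only as a source if $g_v(a)>0$, and only as a sink if $g_v(a)<0$. So each node is charged at most $1$, and the total charge is at most $k$. By (1), the load on $a$ is at most $\tau_k(g,e)+k/N$. Now apply (15).

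*Proof of (b).* We may assume that $k_1/k_0$ exceeds a large constant. Let

$$\kappa=\max_{k_0\le k\le k_1}\theta(f,\mathcal D_k)/\sqrt k,\qquad t^*=(\lfloor N/2\rfloor,\lfloor N/2\rfloor).$$

As in [4], average over translations, and define

$$h(a)=N^{-2}\sum_sf^{s,s+t^*}(a+s).$$

This is a unit flow from $0$ to $t^*$. Its sum over $k$ links with a common direction is an average of loads of matrices in $\mathcal D_k$, each having $k$ sources that send one unit with displacement $t^*$. For $k\le k_1$, this sum is therefore at most $\kappa\sqrt{\max(k,k_0)}$.

Put $r_0=\sqrt{k_0}$ and $r_1=\sqrt{k_1}/10$. With $|x|$ the Euclidean distance from $0$ on the torus, define

$$\chi(x)=\ln\min\{\max\{|x|,r_0\},r_1\},\qquad\psi(x)=\chi(x)-\chi(x-t^*).$$

Let $E_\lambda$ be the set of links along which $\psi$ increases by more than $\lambda$. Since $h$ is a nonnegative unit flow,

$$2\ln(r_1/r_0)=\psi(t^*)-\psi(0)\le\int_0^\infty h(E_\lambda)\,d\lambda.\tag{16}$$

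The function $\psi$ varies only in two disjoint neighborhoods of $0$ and $t^*$. These contain at most $k_1$ links in each direction, and $E_\lambda$ is empty for $\lambda\ge1/r_0$.

Fix a direction $u$. Near $0$, a link $(x,x+u)\in E_\lambda$ satisfies $|x+u|>\exp(\lambda)|x|$. This condition describes a disc of radius $1/(2\sinh\lambda)\le1/(2\lambda)$. The same holds near $t^*$, with the ends of the link exchanged. So $E_\lambda$ has at most $2\pi(1/(2\lambda)+1)^2$ links in direction $u$. Their total flow is at most

$$\kappa\min\Big\{\sqrt{k_1},\ \frac{\sqrt{\pi/2}}{\lambda}+\sqrt{2\pi}+r_0\Big\}.$$

Integrate the first bound over $[0,1/r_1]$ and the second over $[1/r_1,1/r_0]$. Summing over the four directions, (16) gives

$$2\ln(r_1/r_0)\le4\kappa\big(\sqrt{\pi/2}\,\ln(r_1/r_0)+14\big).$$

Hence $\kappa\ge\big(1-C/\log(k_1/k_0)\big)/\sqrt{2\pi}$. ∎
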